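# How Many Particles Does Nested Sequential Monte Carlo Need? An Exact Solution in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle filters generally need exponentially many particles in high dimensions. We determine the exponent, and what a filter computes when it has fewer particles. For sequential Markov random fields with bounded local potentials, the error in the log-likelihood is given to leading order by a recursion of entropy-constrained minimisation problems. The formula holds for every data set, needs no mixing assumption, and covers the bootstrap, optimal-proposal, fully adapted and nested filters. It shows that backward simulation changes the exponent of nested sequential Monte Carlo. With it, on a spatial chain, any growing number of inner particles attains the exponent of the fully adapted filter, which no further nesting can improve. Without it, the required cost can be almost squared, however the budget is split. The same loss affects the space-time particle filter with subexponentially large islands.

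*Keywords:* particle filtering, curse of dimensionality, backward simulation, generalized random energy model, spatio-temporal models

## 1 Introduction

Sequential Monte Carlo (SMC) is a standard tool for Bayesian filtering, and its cost grows rapidly with the dimension $n$ of the state. Designing a filter for large $n$ raises two questions. How many particles are needed? How wrong is the answer when that many cannot be afforded?

Nested SMC (NSMC), as developed by Naesseth, Lindsten and Schön (2016), imitates the fully adapted filter. Each of $N$ outer particles runs an inner sampler with $M$ particles over the components of the state. Those authors prove a central limit theorem as $N\to\infty$, and recommend $M\propto n$ from a variance calculation for independent components. Their experiments suggest that backward simulation helps and that NSMC outperforms the space-time particle filter (ST-PF). A limit taken at fixed $n$ cannot say how large these advantages are in high dimensions.

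We let $n$, $N$ and $M$ grow together. Theorem 1 gives the leading-order error of the log-likelihood estimate at every exponential rate of $N$, and identifies the distribution that the particles follow. Theorem 2 gives the critical number of particles.

For a state space model on a spatial chain, with data drawn from the model, the critical numbers are conditional mutual informations. Put

$$
\mathcal I=\max_s I(X_s;Y_{s+1:T}\mid Y_{1:s}),\qquad
\mathcal J=\max_s\big[I(X_{s-1};Y_s\mid Y_{1:s-1})+I(X_s;Y_{s+1:T}\mid Y_{1:s})\big]. \tag{1}
$$

Up to $o(n)$, and for any $M\to\infty$, the following conditions are necessary and sufficient for accuracy at all times.

| Method | Condition |
|---|---|
| Bootstrap filter | $\log N\ge\max_s I(X_s;Y_{s:T}\mid Y_{1:s-1})$ |
| Optimal proposal, followed by resampling | $\log N\ge\mathcal J$ |
| NSMC without backward simulation | $\log N\ge\mathcal I$ and $\log NM\ge\mathcal J$ |
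| NSMC with backward simulation; fully adapted filter | $\log N\ge\mathcal I$ |

We have $\mathcal I\le\mathcal J\le2\mathcal I$, and the ratio can be arbitrarily close to 2. Backward simulation can therefore reduce the cost almost to its square root. We also prove that ST-PF needs $\log NM^2\ge\mathcal J$. For ST-PF we obtain only this necessary condition.

### Related work

Bengtsson et al. (2008) and Snyder et al. (2008, 2015) studied the collapse of importance weights in high dimensions, including under the optimal proposal. Chatterjee and Diaconis (2018) proved that importance sampling needs about $e^{\mathrm{KL}}$ samples; see also Agapiou et al. (2017). This is the one-step case of Theorem 2, and we use their truncation idea. Those results do not describe repeated resampling, where errors at one time change which particles can survive to the next.

Johansen and Doucet (2008) compared the fully adapted filter of Pitt and Shephard (1999) with other filters through asymptotic variances. Beskos et al. (2014) introduced ST-PF and proved stability for two special models. Block filters (Rebeschini and van Handel, 2015) and lagged filters (Ruzayqat et al., 2021) recombine or revise past states at the price of a bias. Our lower bounds do not apply to them.

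Variational problems with nested entropy constraints are familiar from the generalized random energy model (Derrida, 1985; Capocaccia et al., 1987). The closest version, with its Parisi-type dual, is due to Bolthausen and Kistler (2012). There the tree is fixed in advance. In a filter it is created by selection, and the constraints depend on the filter's own earlier errors.

Our proofs use flows and cuts in the spirit of Lyons (1990), and the conditional SMC construction of Andrieu et al. (2010). The martingales for the inner sampler are of the kind used by Cérou et al. (2011) and Del Moral et al. (2010).

## 2 Sequential probabilistic models

All objects may depend on $n$, and all limits are as $n\to\infty$. Constants $c,C>0$ do not depend on $n$.

### 2.1 Markov random fields

The state is $x_t=(x_{t,1},\dots,x_{t,n})$, with components in a standard Borel space, and $x_0$ is fixed. Densities and integrals refer to products of a reference probability measure on that space. For $t\le T$ let

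$$
G_t=\exp\sum_{v=1}^nH_{t,v}(x_{t-1},x_t),\qquad \gamma_t=\prod_{s\le t}G_s,\qquad Z_t=\int\gamma_t,\qquad \pi_t=\gamma_t/Z_t .
$$

The data are absorbed into the potentials. The fully adapted weights and proposal are

$$\nu_{t-1}(x_{t-1})=\int G_t\,dx_t,\qquad q_t(x_t\mid x_{t-1})=G_t/\nu_{t-1}.$$

**Assumption 1 (Local potentials).** There are a constant $B$ and an integer $b$ with $1\le b=o(n)$ such that:

1. $|H_{t,v}|\le B$.
2. $H_{t,v}$ involves only sites $v-b,\dots,v$ of $x_t$ and sites $v-b,\dots,v+b$ of $x_{t-1}$.
3. Each variable appears in at most $B$ potentials.

We call the model a *chain* if $b$ is bounded. A nearest-neighbour field on a cube in $\mathbb Z^d$, in raster order, has $b=n^{1-1/d}$. The interactions need not be weak, and phase transitions are allowed. In the *independent model*, $H_{t,v}$ involves site $v$ only.

Divide the sites into consecutive blocks of length $\ell=\lceil\sqrt{nb}\rceil$, the last possibly shorter. A block contains its sites at all times.

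**Definition 1.** A positive function $f$ is *tame* if changing one variable $x_{s,v}$ changes $\log f$ by at most a constant. It is *regular* if, in addition, there is a tame $f^\circ$ that factorises over blocks and satisfies $\sup|\log(f/f^\circ)|=o(n)$.

For fixed $T$, both classes are closed under products, ratios and integration over time slices. Tame functions are also closed under sums and under integration over any variables. A tame probability density satisfies $|\log f|\le Cn$. Only $O(bn/\ell)=o(n)$ potentials straddle blocks, so $G_t$, $\pi_t$ and $q_t$ are regular.

When two measures concern paths of different lengths, $\mu/\varrho$ and $\mathrm{KL}(\mu\|\varrho)$ refer to their marginals on the shorter path.

### 2.2 Spatio-temporal state space models

Here $G_t=f(x_t\mid x_{t-1})\prod_vg_v(y_{t,v}\mid x_{t,v})$. We assume that $\log f$ is a sum of potentials as in Assumption 1, and that the $\log g_v$ are uniformly bounded. Then $\pi_t=p(x_{1:t}\mid y_{1:t})$ and $Z_t=p(y_{1:t})$.

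## 3 Nested Sequential Monte Carlo in High Dimensions

### 3.1 The Outer Filter

Following Naesseth et al. (2016), a filter is specified by a law $\eta_t(du\mid x_{t-1})$, a weight $\tau_t(u)>0$ and a kernel $\kappa_t(dx_t\mid u)$. The variable $u$ records $x_{t-1}$. These must be *properly weighted*:

$$\mathbb E_{\eta_t}[\tau_t\,\kappa_t(f)]=\int G_tf\,dx_t\quad\text{for all }f\ge0 .$$

**Algorithm 1.** Set $\widehat Z_0=1$. For $t=1,\dots,T$:

1. Draw $u_t^i\sim\eta_t(\cdot\mid x_{t-1}^i)$ independently for $i\le N$.
2. Set $\widehat Z_t=\widehat Z_{t-1}N^{-1}\sum_i\tau_t(u_t^i)$.
3. Independently for each $i$, draw $a$ with probability proportional to $\tau_t(u_t^a)$, draw $x_t^i\sim\kappa_t(\cdot\mid u_t^a)$, and append it to $x^a_{1:t-1}$.

Let $\pi_t^N$ be the empirical measure of the paths. By induction,

$$\mathbb E[\widehat Z_t\,\pi_t^N(\varphi)]=\gamma_t(\varphi).\tag{2}$$

### 3.2 Constructing the Samplers

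The inner sampler runs over $v=1,\dots,n$ with $M$ particles and targets $p_v=\exp\sum_{j\le v}H_{t,j}$. It resamples multinomially at every site, and its proposal densities lie in $[e^{-B},e^B]$. Its weights $w_v^i$ therefore lie in $[e^{-2B},e^{2B}]$. Put

$$\zeta_v=\prod_{j\le v}\frac1M\sum_iw_j^i .$$

In NSMC, $u$ is the whole inner particle system and $\tau=\zeta_n$. There are two choices of $\kappa$. In describing them we suppress time and index by sites.

- *Ancestor tracing* returns the path $x^i_{1:n}$ with probability proportional to $w_n^i$.
- *Backward simulation* chooses $x_v=x_v^i$, for $v=n,\dots,1$, with probability proportional to $w_v^i\,p_n(x^i_{1:v},x_{v+1:n})/p_v(x^i_{1:v})$.

We study four filters, and attach to each a proposal $r_t$ and a number $m$.

| Filter | Construction | $r_t$ | $m$ |
|---|---|---|---|
| Importance resampling (IR) | $u\sim r_t$, $\tau=G_t/r_t$, $\kappa=\delta_u$ | any regular density $r_t(x_t\mid x_{t-1})$ | $0$ |
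| NSMC, ancestor tracing (AT) | as above | $q_t$ | $\log M$ |
| NSMC, backward simulation (BS) | as above | $q_t$ | $\infty$ |
| Fully adapted (FA) | $\tau=\nu_{t-1}$, $\kappa=q_t$ | $q_t$ | $\infty$ |

IR includes the bootstrap and optimal-proposal filters. For AT and BS we assume throughout that

$$(\log M)/b\to\infty .\tag{3}$$

On a chain this says only that $M\to\infty$. On any of the lattices above it allows $M=e^{o(n)}$.

### 3.3 The Limit Theorem

Set $D_0=0$. Recursively, let $D_t$ be the minimum of $\mathrm{KL}(\mu\|\pi_t)$ over probability measures $\mu$ on $x_{1:t}$ that satisfy, for every $s\le t$,

$$
\mathrm{KL}(\mu\|\pi_{s-1})\le\log N+D_{s-1},\qquad
\mathrm{KL}(\mu\|\pi_{s-1}r_s)\le\log N+m+D_{s-1}.\tag{4}
$$

The second constraint is absent when $m=\infty$.

**Theorem 1 (Variational formula).** Let Assumption 1 hold, let $T$ be fixed, and let $\log N\ge\alpha n$ for some $\alpha>0$. For each of the four filters and every $t\le T$, the minimum has a unique minimiser $\mu^t$, and

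$$\mathbb E\,\big|\log Z_t-\log\widehat Z_t-D_t\big|=o(n).$$

Moreover, $\pi_t^N(S_n)\to0$ in probability for any sets with $\mu^t(S_n)\le e^{-cn}$.

*Proof.* Deferred to Section A.4. ∎

**Remark 1.** The constraints say that paths typical of $\mu$ must be present in the population at every step. An earlier error $D_{s-1}$ relaxes them, because competitors that would have displaced those paths are missing.

The minimiser is given explicitly by the tempered backward recursion (7). For the independent model with product proposals it is a product measure. Spatial averages of bounded functions over the particles then approach their means under $\mu^t$. Theorem 1 also evaluates the objective $\mathbb E\log\widehat Z_T$ of variational SMC (Naesseth et al., 2018) to leading order.

### 3.4 Choosing $N$ and $M$

For a given data set, define

$$\mathcal I=\max_{s\le t\le T}\mathrm{KL}(\pi_t\|\pi_{s-1}),\qquad
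\mathcal J=\max_{s\le t\le T}\mathrm{KL}(\pi_t\|\pi_{s-1}r_s).\tag{5}$$

**Assumption 2 (Concentration).** For every $\varepsilon>0$ there is $c>0$ such that the following holds for large $n$ and all $s\le t\le T$. Each of $\log(\pi_t/\pi_{s-1})$ and $\log(\pi_t/(\pi_{s-1}r_s))$ deviates from its $\pi_t$-mean by more than $\varepsilon n$ with $\pi_t$-probability at most $e^{-cn}$.

**Remark 2.** Both ratios are tame functions of $(x_{s-1},x_s)$, uniformly in $T$. Assumption 2 therefore holds for the independent model with any $T$, by McDiarmid's inequality.

It also holds for every chain with fixed $T$. Indeed, $\pi_t$ is a Markov chain along groups of $2b$ sites, with transition densities bounded above and below. Two copies can be coupled in a geometric number of steps. The Doob martingale of the logarithm of a tame function thus has bounded increments, and Azuma's inequality applies.

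**Theorem 2 ($N$ and $M$).** Let Assumptions 1 and 2 hold and $\log T=o(n)$, with the $r_t$ tame uniformly in $t$. Put $a^*=\max(\mathcal I,\mathcal J-m)$ and fix $\varepsilon>0$.

(a) If $\log N\ge a^*+\varepsilon n$, then $\max_t|\widehat Z_t/Z_t-1|\to0$ in probability, and
$$\sup_{t\le T}\ \sup_{0\le\varphi\le1}\mathbb E|\pi_t^N(\varphi)-\pi_t(\varphi)|\to0 .$$

(b) If $\log N\le a^*-\varepsilon n$, then $\min_t\widehat Z_t/Z_t\le e^{-cn}$ with probability tending to one.

(c) If $\log N\le\mathcal I-\varepsilon n$, the conclusion of (b) holds for every properly weighted sampler in Algorithm 1, nested to any depth.

*Proof.* Deferred to Section A.4. ∎

**Proposition 1 (Typical data).** Consider a chain model as in Section 2.2, with $T$ fixed and data drawn from the model.

(a) For $r_t=q_t$, the quantities (5) equal those in (1) up to $o_P(n)$. For $r_t=f$, we have $\mathcal J=\max_sI(X_s;Y_{s:T}\mid Y_{1:s-1})+o_P(n)$.

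(b) Suppose any algorithm makes a list of $N$ states from $Y_{1:s}$ and independent randomness, and later outputs a path whose time-$s$ state is on the list. If $\log N\le I(X_s;Y_{s+1:T}\mid Y_{1:s})-\varepsilon n$, then the expected total variation distance between its output law and $\pi_T$ tends to one.

*Proof.* Deferred to Section A.4. ∎

**Remark 3.** With backward simulation on a chain, the choice of $M\to\infty$ affects only subexponential factors in the required $N$. With ancestor tracing, matching the fully adapted filter requires $M\ge e^{\mathcal J-\mathcal I-o(n)}$. Convergence as $M\to\infty$ at fixed $n$ conceals this difference.

The factor $B_s^{n}$ in the variance formula of Naesseth et al. (2016, Proposition 3) is the exponential of an order-two Rényi divergence. Theorem 2 replaces it by the smaller Kullback–Leibler divergence.

### 3.5 The Space-Time Particle Filter

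ST-PF maintains $N$ islands of $M$ particles. At time $t$ each island runs the inner sampler, with each particle carrying its own $x_{t-1}$ through the resampling steps. Whole islands are then resampled with weights $\tau_t=\zeta_n$. The estimate $\widehat Z_t$ is the product of the mean island weights.

**Theorem 3 (ST-PF).** Consider a chain satisfying Assumptions 1 and 2 with $r_t=q_t$, and let $M\to\infty$. If $\log N+2\log M\le\mathcal J-\varepsilon n$, then $\min_t\widehat Z_t/Z_t\to0$ in probability.

*Proof.* Deferred to Section A.5. ∎

## 4 Examples

### 4.1 Two Time Steps

For FA or BS, put $w=\nu_1/\pi_1(\nu_1)$. Lagrange duality gives

$$D_2=\max_{0<\beta\le1}\Big\{-\tfrac1\beta\log\pi_1(w^\beta)-\big(\tfrac1\beta-1\big)\log N\Big\},\qquad \mu^2\propto\pi_1w^\beta q_2,$$

where the second formula uses the maximising $\beta$. This is the random energy model formula. A filter with too few particles behaves as if the predictive likelihood had been tempered.

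### 4.2 Binary Model

Take independent sites with values $\pm1$, uniform $X_1$, and $T\ge3$ fixed. Let

$$\mathbb E[X_{t,v}\mid X_{t-1,v}]=\theta X_{t-1,v},\qquad \mathbb E[Y_{t,v}\mid X_{t,v}]=\sigma X_{t,v},\qquad \theta,\sigma\in(0,1).$$

At one site, the filtering variance is $1-\sigma^2+O(\theta)$. The future likelihood is proportional to $1+\theta x_s(\sigma y_{s+1}+O(\theta))$. Hence, for $1\le s<t\le T$,

$$n^{-1}I(X_s;Y_{s+1:t}\mid Y_{1:s})=\tfrac12\theta^2\sigma^2(1-\sigma^2)+o(\theta^2)\qquad(\theta\to0).$$

Thus $\mathcal J/\mathcal I\to2$ as $\theta\to0$. NSMC with backward simulation succeeds at cost $e^{\mathcal I+o(n)}$. Ancestor tracing, and ST-PF with $M=e^{o(n)}$, need almost the square of this.

### 4.3 Gaussian Model

For IR and FA, the proof of Theorem 2 does not use Assumption 1. For fixed $T$ it needs only concentration in probability, if the conclusion of (b) is weakened to $\min_t\widehat Z_t/Z_t\to0$.

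In a nondegenerate linear Gaussian model, each log-ratio in Assumption 2 is an information density or a sum of two; see (10). Each such density has variance equal to the sum of the squared canonical correlations, which is at most $n$. The thresholds for the bootstrap, optimal-proposal and fully adapted filters therefore hold for these models too, for typical data and without locality. In particular, the critical size of the fully adapted filter is

$$N=e^{o(n)}\max_s\big(\det P_{s|s}/\det P_{s|T}\big)^{1/2},$$

where $P_{s|s}$ and $P_{s|T}$ are the Kalman filtering and smoothing covariances.

## A Supplementary Material

Index the constraints (4) by $k$. Constraint $k$ belongs to a step $s(k)$ and reads

$$\mathrm{KL}(\mu\|\varrho_k)\le c_k:=\log N+m_k+D_{s(k)-1},$$

where $(\varrho_k,m_k)$ is $(\pi_{s-1},0)$ or $(\pi_{s-1}r_s,m)$ with $s=s(k)$. We write "w.h.p." for "with probability tending to one".

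### A.1 The Variational Problem

This section uses the hypotheses of Theorem 1.

**Lemma 1.** For each $t\le T$ there are constants $\delta,C>0$ such that:

(a) Some tame density satisfies every constraint with slack at least $\delta n$.

(b) The minimiser $\mu^t$ exists, is unique and is tame. There are $\lambda_k\in[0,C]$ such that, at every path,

$$\log\frac{\mu^t}{\pi_t}+\sum_k\lambda_k\Big(\log\frac{\mu^t}{\varrho_k}-c_k\Big)=D_t .\tag{6}$$

*Proof.* We use induction on $t$. All divergences between tame densities are at most $Cn$.

For (a) at $t=1$, take $r_1$. For $t>1$, mix $\mu^{t-1}$ with the density from (a) at time $t-1$, giving the latter weight $\theta$, and extend by $r_t$. By convexity, the old constraints have slack $\theta\delta n$. The left sides of the new constraints are at most $D_{t-1}+C\theta n$. Choosing $C\theta\le\alpha/2$ proves (a), with a smaller $\delta$.

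For (b), entropy sublevel sets are weakly compact in $L^1$, and all the functionals are convex and lower semicontinuous. The minimum is therefore attained.

Part (a) is Slater's condition. By Lagrange duality (Luenberger, 1969, §8.3), there are $\lambda_k\ge0$ such that

$$\mathcal L(\mu)=\mathrm{KL}(\mu\|\pi_t)+\sum_k\lambda_k\big(\mathrm{KL}(\mu\|\varrho_k)-c_k\big)$$

has minimum $D_t$, attained at every constrained minimiser. Evaluating at the density in (a) gives $0\le D_t\le Cn-\delta n\sum_k\lambda_k$. So the multipliers are bounded.

Let $\Lambda_j$ be one plus the sum of the $\lambda_k$ for which $\varrho_k$ is a measure on a path containing $x_j$. Starting from $U_t=\log\pi_t+\sum_k\lambda_k\log\varrho_k$, define

$$U_{j-1}=\Lambda_j\log\int e^{U_j/\Lambda_j}dx_j,\qquad
\mu^*(x_j\mid x_{1:j-1})=e^{(U_j-U_{j-1})/\Lambda_j}.\tag{7}$$

This recursion does not increase single-variable oscillations, so $\mu^*$ is tame. Also

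$$\log\frac{\mu^*}{\pi_t}+\sum_k\lambda_k\log\frac{\mu^*}{\varrho_k}=\sum_j(U_j-U_{j-1})-U_t=-U_0,$$

which is constant. Consequently $\mathcal L(\mu)-\mathcal L(\mu^*)$ equals $\mathrm{KL}(\mu\|\mu^*)$ plus nonnegative multiples of divergences between marginals. Hence $\mu^t=\mu^*$. Integrating against $\mu^*$ identifies the constant in (6). ∎

**Lemma 2.** For each $\theta\in(0,1)$ there is a tame density $\mu$ under which, w.h.p.,

$$\log(\mu/\varrho_k)\le c_k-\theta\delta n/2\ \text{ for all }k,\qquad \log(\mu/\pi_t)\le D_t+C\theta n .$$

The constant $C$ does not depend on $\theta$.

*Proof.* Let $\mu'$ mix $\mu^t$ with the density in Lemma 1(a), giving the latter weight $\theta$. Then $\mu'$ is tame, has slack $\theta\delta n$, and has objective at most $D_t+C\theta n$. Let $\mu$ be the product of its block marginals $\mu'_J$. This is also tame.

Let $\varrho$ be $\pi_t$ or one of the $\varrho_k$, and let $\prod_J\varrho_J^\circ$ be its normalised product approximation from Definition 1. Then, uniformly,

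$$\log(\mu/\varrho)=\sum_J\log(\mu'_J/\varrho^\circ_J)+o(n).$$

Under $\mu$ the summands are independent with range $O(\ell)$. Their sum has variance $O(n\ell)=o(n^2)$. By superadditivity of relative entropy with respect to a product measure, its mean is at most

$$\mathrm{KL}\Big(\mu'\,\Big\|\prod_J\varrho_J^\circ\Big)=\mathrm{KL}(\mu'\|\varrho)+o(n).$$

Chebyshev's inequality completes the proof. ∎

### A.2 The Inner Sampler

Fix a time step and the previous state. Let $\mathcal G_v$ be generated by the inner sampler up to site $v$. Write $\mathbb E^x$ for *conditional SMC*, in which one particle follows the path $x$ and the other $M-1$ are generated as usual. For ancestor tracing and any $F\ge0$ that does not depend on particle labels, Andrieu et al. (2010, §4) show that

$$\mathbb E\Big[\tau\int\kappa(dx\mid u)F(u,x)\Big]=\int p_n(x)\,\mathbb E^x[F(u,x)]\,dx .\tag{8}$$

**Lemma 3.** Under (3), uniformly in the previous state:

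(a) $\mathbb E^x\big[(\zeta_v/\int p_v)^{\pm1}\big]\le e^{o(n)}$, uniformly in $x$ and $v$.

(b) For backward simulation, $\mathbb E[(\tau\kappa(f))^2]\le e^{o(n)}(\int p_nf)^2$, uniformly over tame $f$ with a given constant.

*Proof.* Suppose $R$ is an average of $M$ variables in $[1/K,K]$. Suppose they are independent with mean one, except for at most one deterministic term. Then $|\mathbb ER-1|\le K/M$ and $\mathbb E(R-1)^2\le2K^2/M$. It follows that

$$\mathbb ER^p\le1+4K^3/M,\qquad p\in\{-1,1,2\}.\tag{9}$$

If $K=e^{Cb}$, a product of $n$ such bounds is $e^{o(n)}$ by (3).

For (a) it suffices to treat $v=n$, since the same argument applies to a shorter sweep. Put $\beta_v=\int(p_n/p_v)\,dx_{v+1:n}$ and

$$S_0=\int p_n,\qquad S_v=\frac{\zeta_{v-1}}M\sum_iw_v^i\beta_v(x^i_{1:v}).$$

Then $S_n=\zeta_n$. Given $\mathcal G_{v-1}$, each free particle contributes mean $S_{v-1}/M$. The function $\beta_v$ depends on its argument through at most $b$ potentials. All possible contributions are therefore within a factor $e^{Cb}$ of each other, and (9) applies to $S_v/S_{v-1}$.

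For (b), let $\mathcal B_vf(x_{v:n})$ be the mean of $f$ when backward simulation is continued from $x_{v:n}$. This function is $\mathcal G_{v-1}$-measurable, and $\mathcal B_1f=f$. Put $S_0=\int p_nf$ and

$$S_v=\frac{\zeta_{v-1}}M\sum_iw_v^i\int\frac{p_n(x^i_{1:v},x_{v+1:n})}{p_v(x^i_{1:v})}\,\mathcal B_vf(x_v^i,x_{v+1:n})\,dx_{v+1:n}.$$

Then $S_n=\tau\kappa(f)$ and $\mathbb ES_1=S_0$. With $W^j_{v-1}$ the normalised weights,

$$\mathbb E[S_v\mid\mathcal G_{v-1}]=\zeta_{v-1}\int\sum_jW^j_{v-1}\frac{p_n(x^j_{1:v-1},x_{v:n})}{p_{v-1}(x^j_{1:v-1})}\,\mathcal B_vf(x_{v:n})\,dx_{v:n}=S_{v-1}.$$

The last equality holds because the sum over $j$ cancels the normaliser of the first backward step.

The $M$ summands of $S_v$ are conditionally i.i.d. Changing a particle's ancestor and value changes $w_v\,p_n/p_v$ by a factor at most $e^{Cb}$. Changing $x_v$ alters at most $b$ backward selection probabilities, each by a bounded factor, and alters $f$ by a bounded factor. So $\mathcal B_vf$ also changes by a factor at most $e^{Cb}$. Apply (9) with $p=2$. ∎

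### A.3 Flows and Cuts

Write $e_s=(u_1,x_1,\dots,x_{s-1},u_s)$ for a particle's history when it is weighted at step $s$. Let

$$\Gamma_s(de_s)=\Big[\prod_{j<s}\eta_j(du_j\mid x_{j-1})\,\tau_j(u_j)\,\kappa_j(dx_j\mid u_j)\Big]\eta_s(du_s\mid x_{s-1}).$$

For a positive density $\mu$ on $x_{1:t}$, define a measure on full histories $(e_t,x_t)$ by

$$\bar\mu=(\mu/\gamma_t)\,\Gamma_t\,\tau_t\,\kappa_t .$$

By proper weighting, $\bar\mu$ is a probability measure with $x$-marginal $\mu$. Its marginal on $e_s$ has density

$$g_s=\frac{\mu}{\gamma_{s-1}}\,\Theta_s,\qquad \Theta_s=\tau_s\kappa_s(f_s),\qquad f_s=\frac{\mu(x_s\mid x_{1:s-1})}{G_s},$$

with respect to $\Gamma_s$. Let $\tilde\pi_t$ be the random law of a full history drawn in step 3 of Algorithm 1. The induction behind (2) gives $\mathbb E[\widehat Z_t\tilde\pi_t]=\Gamma_t\tau_t\kappa_t$.

**Lemma 4 (Flows).** Let $A,z_0,\dots,z_{t-1}>0$. Let $E$ be a set of full histories on which $g_s\le N/(Az_{s-1})$ for all $s\le t$. For $0\le\varphi\le1$, put $X=\widehat Z_t\,\tilde\pi_t(1_E\varphi\,\mu/\gamma_t)$. Then, for $\xi>0$,

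$$\mathbb P\big(|X-\bar\mu(1_E\varphi)|>\xi,\ \ \widehat Z_s\le z_s\text{ for all }s<t\big)\le\frac t{A\xi^2}.$$

*Proof.* Define

$$h_t=\tau_t\kappa_t(1_E\varphi\,\mu/\gamma_t),\qquad h_s=\tau_s\iint h_{s+1}\,d\eta_{s+1}\,d\kappa_s .$$

Then $h_s\le g_s$, and $h_s=0$ unless $e_s$ extends to a history in $E$. Hence $h_s\le N/(Az_{s-1})$.

Put $X_0=\bar\mu(1_E\varphi)$ and $X_s=\widehat Z_{s-1}N^{-1}\sum_ih_s(e_s^i)$. This is a martingale with $X_t=X$. Given everything up to the weighting at step $s-1$, the $e_s^i$ are i.i.d. The conditional variance of $X_s$ is therefore at most $\widehat Z_{s-1}X_{s-1}/(Az_{s-1})$.

It follows that $\sum_s(X_s-X_{s-1})1\{\widehat Z_{s-1}\le z_{s-1}\}$ has mean zero and variance at most $t/A$. Apply Chebyshev's inequality. ∎

The next lemma is where the four filters differ.

**Lemma 5.** (a) Suppose $f_s$ is tame in $x_s$, and put $L_s=\max_{k:s(k)=s}e^{-m_k}\mu/\varrho_k$. Then $\bar\mu(Z_{s-1}g_s/L_s)\le e^{o(n)}$.

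(b) (Cuts.) Let $s=s(k)$, let $z>0$, and let $F$ be a set of paths on the variables of $\varrho_k$. Then

$$\mathbb P\big(\text{a particle created at step }s\text{ lies in }F,\ \widehat Z_{s-1}\ge z\big)\le e^{o(n)}Ne^{m_k}\varrho_k(F)\,Z_{s-1}/z .$$

For $\varrho_k=\pi_{s-1}$, this holds for every properly weighted sampler.

*Proof.* (a) Put $R=\mu(x_s\mid x_{1:s-1})/r_s$. The quantity to be averaged is $\Theta_s/\max(1,e^{-m}R)$.

For FA, $\Theta_s=1$. For IR, $\Theta_s=R$.

For BS, the conditional law of $u_s$ under $\bar\mu$ is $\Theta_s\eta_s$. Since $\int G_sf_s=1$, Lemma 3(b) gives $\bar\mu(\Theta_s)\le e^{o(n)}$.

For AT, condition on $x_{1:s-1}$ and write $x=x_s$. Let $\mu_v$ and $q_v$ be the marginals of $\mu(\cdot\mid x_{1:s-1})$ and $q_s$ on the first $v$ sites. Put $R_v=\mu_v/q_v$, so that $R_n=R$. By (8), the inner system given $x$ is conditional SMC. Define

$$S_0=1,\qquad S_v=\frac{\zeta_{v-1}}M\sum_iw_v^i\,\frac{\mu_v}{p_v}(x^i_{1:v}).$$

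Then $S_n=\Theta_s$. Separating the frozen particle gives

$$\mathbb E^x[S_v\mid\mathcal G_{v-1}]\le S_{v-1}+\frac{C\zeta_{v-1}}M\,\frac{\mu_v}{p_v}(x_{1:v}).$$

Lemma 3(a) gives $\mathbb E^x\zeta_{v-1}\le e^{o(n)}\int p_v$. Also $q_v\le e^{2Bb}p_v/\int p_v$. Therefore

$$\mathbb E^x\Theta_s\le1+e^{o(n)}M^{-1}\sum_vR_v .$$

Divide by $\max(1,R/M)$ and average over $x$. Since $\mathbb E_\mu[R_v/R_n]=1$, the result is at most $1+ne^{o(n)}$.

(b) For $\varrho_k=\pi_{s-1}$, the particle's parent must lie in $F$. Apply (2) and Markov's inequality.

For $\varrho_k=\pi_{s-1}r_s$, let $F'$ be the section of $F$ at a given parent. By the same argument, it suffices to show that

$$\eta_s\big(\kappa_s(F')>0\big)\le e^{m+o(n)}r_s(F').$$

For IR this is immediate. For AT, every atom of $\kappa_s$ has mass at least $e^{-4B}/M$, so the left side is at most $e^{4B}M\,\mathbb E\kappa_s(F')$. By (8) and Lemma 3(a),

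$$\mathbb E\kappa_s(F')=\int_{F'}q_s\,\mathbb E^x[\nu_{s-1}/\tau_s]\,dx\le e^{o(n)}q_s(F').\qquad∎$$

### A.4 Proofs of the Main Results

**Proof of Theorem 1.** Assume inductively that $\log(Z_s/\widehat Z_s)=D_s+o_P(n)$ for $s<t$.

*Upper bound on $\widehat Z_t$.* Fix $\varepsilon>0$. Put $F_k=\{\log(\mu^t/\varrho_k)>c_k+\varepsilon n\}$ and $F=\bigcup_kF_k$. Markov's inequality gives $\varrho_k(F_k)\le e^{-c_k-\varepsilon n}$.

Apply Lemma 5(b) with $z=Z_{s-1}e^{-D_{s-1}-\varepsilon n/2}$. By the induction hypothesis, w.h.p. no particle created at step $s(k)$ lies in $F_k$. Hence $\pi_t^N(F)=0$ w.h.p.

Outside $F$, identity (6) gives $\pi_t\le\mu^te^{-D_t+C\varepsilon n}$. By (2), for every set $S$,

$$\mathbb E[\widehat Z_t\,\pi_t^N(S\setminus F)]\le Z_te^{-D_t+C\varepsilon n}\mu^t(S).\tag{$*$}$$

Taking $S$ to be the whole space yields $\widehat Z_t\le Z_te^{-D_t+(C+1)\varepsilon n}$ w.h.p.

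*Lower bound on $\widehat Z_t$.* Take $\mu$ from Lemma 2 and put $\varepsilon'=\theta\delta/6$. Let $E$ be the set on which

$$Z_{s-1}g_s\le Ne^{D_{s-1}-2\varepsilon'n}\ \ (s\le t),\qquad \mu/\pi_t\le e^{D_t+C\theta n}.$$

Lemmas 2 and 5(a) show that $\bar\mu(E)\to1$. Apply Lemma 4 with $\varphi=1$, $A=e^{\varepsilon'n}$ and $z_s=Z_se^{-D_s+\varepsilon'n}$. By the induction hypothesis, w.h.p.

$$\tfrac12\le X\le e^{D_t+C\theta n}\,\widehat Z_t/Z_t .$$

Since $\varepsilon$ and $\theta$ are arbitrary, the induction is complete. The quantities $\log Z_t$, $\log\widehat Z_t$ and $D_t$ are bounded in absolute value by $Cn$, so convergence also holds in mean.

Finally, if $\mu^t(S_n)\le e^{-cn}$, use $(*)$ with $C\varepsilon<c/2$ and the lower bound on $\widehat Z_t$. This gives $\pi_t^N(S_n)\to0$. ∎

**Proof of Theorem 2.** (a) Take $\mu=\pi_t$. Then $f_s$ is proportional to $\int(\gamma_t/\gamma_s)\,dx_{s+1:t}$. This depends on $x_s$ only through $G_{s+1}$, so it is tame uniformly in $s$ and $t$.

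Let $E=\{Z_{s-1}g_s\le Ne^{-\varepsilon n/2}\text{ for all }s\le t\}$. Assumption 2, Lemma 5(a) and $\log T=o(n)$ give $\bar\mu(E^c)\le e^{-cn}$.

Apply Lemma 4 with $A=e^{\varepsilon n/4}$ and $z_s=AZ_s$, noting that $\mathbb P(\widehat Z_s>z_s)\le1/A$. The omitted term $(\widehat Z_t/Z_t)\tilde\pi_t(E^c)$ has mean $\bar\mu(E^c)$. Thus, for fixed $\xi>0$ and large $n$,

$$\mathbb P\big(|(\widehat Z_t/Z_t)\,\tilde\pi_t(\varphi)-\pi_t(\varphi)|>\xi\big)\le e^{-cn},$$

uniformly in $t$ and $\varphi$. Taking $\varphi=1$ and summing over $t$ proves the first claim. The second follows because $\mathbb E|\pi_t^N(\varphi)-\tilde\pi_t(\varphi)|\le N^{-1/2}$.

(b), (c) Choose $t$ and $k$ with $\mathrm{KL}(\pi_t\|\varrho_k)\ge\log N+m_k+\varepsilon n$, and let $s=s(k)$. For (c), choose $\varrho_k=\pi_{s-1}$. Put

$$F=\{\log(\pi_t/\varrho_k)>\log N+m_k+\varepsilon n/2\}.$$

Then $\varrho_k(F)\le N^{-1}e^{-m_k-\varepsilon n/2}$ and $\pi_t(F^c)\le e^{-cn}$. By Lemma 5(b), w.h.p. either $\widehat Z_{s-1}<Z_{s-1}e^{-\varepsilon n/4}$ or $\pi_t^N(F)=0$. In the latter case $\widehat Z_t$ equals $\widehat Z_t\pi_t^N(F^c)$, a variable with mean at most $Z_te^{-cn}$. Markov's inequality finishes the proof. ∎

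**Proof of Proposition 1.** Bayes' formula gives

$$\frac{\pi_t}{\pi_s}=\frac{p(y_{s+1:t}\mid x_s)}{p(y_{s+1:t}\mid y_{1:s})},\qquad
\frac{\pi_t}{\pi_{s-1}q_s}=\frac{p(y_s\mid x_{s-1})}{p(y_s\mid y_{1:s-1})}\,\frac{\pi_t}{\pi_s},\qquad
\frac{\pi_t}{\pi_{s-1}f}=\frac{p(y_{s:t}\mid x_s)}{p(y_{s:t}\mid y_{1:s-1})}.\tag{10}$$

These are tame functions of $(x,y)$, and the joint law of $(X,Y)$ is itself a chain. By the argument in Remark 2, their logarithms have variance $O(n)$. The divergences in (5) are their conditional means given the data. They are therefore within $O_P(\sqrt n)$ of the unconditional means. Those means are the corresponding mutual informations, which increase with $t$. This proves (a).

For (b), let $\iota(x_s)$ be the logarithm of the first ratio in (10), with $t=T$. Given $Y_{1:s}$ and the list, $\mathbb Ee^{\iota(x)}=1$ for each listed $x$. So the probability that any listed state has $\iota\ge\log N+\varepsilon n/2$ is at most $e^{-\varepsilon n/2}$. The true state satisfies this inequality w.h.p. ∎

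### A.5 The Space-Time Particle Filter

Particles in an island have different previous states, so Lemma 3 does not apply to a whole sweep. We replace it by the following bound.

**Lemma 6.** Consider one conditional sweep on a chain, with $M\to\infty$. Let $\nu$ be the fully adapted weight of the frozen particle's previous state. Uniformly in the frozen path and all previous states,

$$\mathbb E\log^+\frac{\nu}{M\tau}=o(n).$$

*Proof.* Define $\beta_v$ as in Lemma 3(a), using the frozen particle's previous state. Define $S_v$ as there, but sum only over descendants of the initial frozen particle. Then $S_0=\nu/M$ and $S_n\le\tau$.

Put $R_v=\zeta_v\sup\beta_v/M$. Given $\mathcal G_v$, the variable $S_{v+1}$ is a frozen term of size at least $R_v/C$, plus $M-1$ i.i.d. terms in $[0,CR_v]$ with mean $S_v/M$. Here we may take $C\ge1$. Since $1-e^{-x}\ge x/(1+x)$, for any $\mathcal G_v$-measurable $\rho>0$,

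$$\mathbb E[e^{-S_{v+1}/\rho}\mid\mathcal G_v]\le\exp\Big(-\frac{(1-1/M)S_v}{\rho+CR_v}-\frac{R_v}{C\rho}\Big).\tag{11}$$

Fix a window length $L$, with $M\ge2L$. There are $\mathcal G_v$-measurable numbers $\bar R_j$ such that the event

$$\mathcal A=\{\bar R_j/2\le R_{v+j}\le2\bar R_j\text{ for }0\le j<L\}$$

has conditional probability $1-O_L(1/M)$. To see this, apply the construction of Lemma 3(a) to the next $j$ sites only. Its functions $\beta$ lie in $[e^{-Bj},e^{Bj}]$ whatever the previous states are. It expresses $\zeta_{v+j}$ as a $\mathcal G_v$-measurable number times $j$ factors, each at mean square distance $O_L(1/M)$ from one.

For $\xi>0$, define

$$\rho_L=\xi S_v,\qquad \rho_j=\frac{\rho_{j+1}+2C\bar R_j}{1-1/M}.$$

With $c=1/(4C^2)$, the inequality $x\ge\log(1+x)$ gives

$$\sum_{j<L}\frac{\bar R_j}{2C\rho_{j+1}}\ge c\Big(\log\frac{\rho_0}{\rho_L}-1\Big).$$

Iterating (11) and applying Markov's inequality yields

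$$\mathbb P(S_{v+L}\le\xi S_v,\ \mathcal A\mid\mathcal G_v)\le e^2\,e^{-S_v/\rho_0}\Big(\frac{\xi S_v}{\rho_0}\Big)^c\le e^2\xi^c .$$

These constants do not depend on $L$. For $L=1$ we may take $\bar R_0=R_v$, so $\mathcal A$ is certain. Each $\log^+(S_v/S_{v+1})$ therefore has a bounded second moment. Using Cauchy–Schwarz on $\mathcal A^c$,

$$\mathbb E\log^+(S_v/S_{v+L})\le C'+O_L(M^{-1/2}).$$

Sum over the $\lceil n/L\rceil$ windows, the last possibly shorter. Divide by $n$, let $n\to\infty$, and then let $L\to\infty$. ∎

**Proof of Theorem 3.** Choose $s\le t$ attaining $\mathcal J$. Consider a single island run on its own. Let $\Gamma_s$ be the law of its first $s$ sweeps weighted by $\tau_1\cdots\tau_{s-1}$. Let $\mathbb P^*$ be the law of its first $t$ sweeps weighted by $\tau_1\cdots\tau_t/Z_t$.

The concatenated sweeps form one SMC sampler. By (8), $\mathbb P^*$ is conditional SMC with frozen path $x_{1:t}\sim\pi_t$. Put $\psi(x_s)=\int(\gamma_t/\gamma_s)\,dx_{s+1:t}$. On the first $s$ sweeps,

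$$g:=\frac{d\mathbb P^*}{d\Gamma_s}=\frac{\tau_s}{Z_t}\sum_jW_n^j\,\psi(x_s^j).$$

Keep only the frozen particle in this sum. Lemma 6 and Assumption 2 give, under $\mathbb P^*$,

$$Z_{s-1}g\ \ge\ \frac{e^{-4B}}M\,\frac{\tau_s}{\nu_{s-1}(x_{s-1})}\,\frac{\pi_t}{\pi_{s-1}q_s}(x_{1:s})\ \ge\ M^{-2}e^{\mathcal J-o_P(n)}.$$

Hence $F=\{Z_{s-1}g\ge Ne^{\varepsilon n/2}\}$ satisfies $\mathbb P^*(F)\to1$. Since $\Gamma_s(g)=1$, it also satisfies $\Gamma_s(F)\le Z_{s-1}e^{-\varepsilon n/2}/N$.

In ST-PF, $\widehat Z_{s-1}$ times the number of islands in $F$ just after sweep $s$ has mean $N\Gamma_s(F)$. So, w.h.p., either $\widehat Z_{s-1}<Z_{s-1}e^{-\varepsilon n/4}$ or no island lies in $F$. In the latter case $\widehat Z_t$ comes entirely from island lineages outside $F$. Their contribution has mean $Z_t\,\mathbb P^*(F^c)=o(Z_t)$. ∎
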